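\documentclass{amsart}
\usepackage{amsthm, amsmath, amssymb, tikz-cd, enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{note}[theorem]{Note}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{exmp}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CL}{\overline{\Lambda}}

\title{Sharp Stability for Layer Points at All Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section*{Abstract}
Adamyk proved that the single linkage layer points of a sample $X\subseteq Y$ form a retract of the layer points of the degree-Rips clustering of $Y$ at one density, provided that $Y$ is dense around $X$ and the distances in $X$ are widely spaced. We first prove a retract theorem for hierarchical clusterings with any number of parameters. With several parameters, the layer points have to be completed under certain joins. A canonical pruning of the completed poset is then a retract with no spacing hypothesis, and we determine exactly when the whole poset is a retract for every interleaved clustering.

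We then apply this to degree-Rips clusterings. If consecutive distances in $X$ differ by more than three times the Hausdorff distance to $Y$, then the completed two-parameter layer poset of the weighted sample is a retract of that of $Y$. No density hypothesis is needed, the constant $3$ is optimal, and a refinement of the bound contains Adamyk's theorem. In the original one-parameter setting, we allow outliers and give a necessary and sufficient condition on the sample for a retract to be guaranteed.

\section{Introduction}

A hierarchical clustering assigns a family of disjoint subsets of a data set to each value of a parameter, in such a way that the subsets grow and merge as the parameter increases. Its layer points are the first occurrences of its clusters. They form a poset, $\Lambda(H)$, from which the clustering $H$ can be reconstructed. Layers were introduced by Jardine \cite{Layers}, and Adamyk \cite{A} defined layer points for the multi-parameter clusterings of Rolle and Scoccola \cite{RS}. We ask how much of this poset can be read off from a sample of the data.

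The main example is given by the path components of the Lesnick, or degree-Rips, complexes $L_{s,k}(Y)$ of a finite metric space \cite{LW}. Here $s$ is a scale and $k$ is a density. Fixing $k$ gives a one-parameter clustering $L_kY$, and $L_0Y$ is single linkage. For a sample $X\subseteq Y$, let $h(Y,X)$ be the Hausdorff distance, and let $N_k(X,Y)$ be the least scale at which every point of $X$ has $k$ neighbours in $Y$. Let $0=s_0<s_1<\cdots$ be the distances that occur in $X$. The main theorem of \cite{A} (Theorem~25 and Corollary~27 there) shows that $\Lambda(L_0X)$ is a retract of $\Lambda(L_kY)$ if
\begin{equation}\label{eq:old}
2h(Y,X)+N_k(X,Y)<s_{i+1}-s_i
\end{equation}
for all gaps up to the scale at which $X$ becomes connected. The other closely related result is due to Jardine \cite[Corollary~15]{J}. It compares $L_kX$ with $L_kY$ for a fixed $k$, and assumes a gap condition together with closeness of the configuration spaces of $k+1$ points in $X$ and $Y$.

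Both results concern a single density. Moreover, (\ref{eq:old}) forces $k<|Y|/|X|$ (Lemma~\ref{lem:cells}), so it never holds at higher densities. We treat all densities simultaneously.

Two changes make this possible. First, we weight each sample point by the number of data points it represents, which gives a weighted space $X^w$. Second, we enlarge $\Lambda(H)$ to a finite poset $\CL(H)$ by adjoining certain joins. Neither change has any effect in the setting of (\ref{eq:old}), where $L_kX^w=L_0X$ and $\CL=\Lambda$. For an arbitrary set $K$ of densities, let $L_KY$ be the two-parameter clustering that uses the densities in $K$, and put
\[ r=2h(Y,X)+\min\{h(Y,X),\,N_{\max K}(X,Y)\}\leq 3h(Y,X). \]
Our main result, Theorem~\ref{thm:main}, states that if $r<s_{i+1}-s_i$ for all $i$, then there is a commutative diagram of posets
\[\begin{tikzcd}[column sep=small]
\CL(L_KX^w) \ar[rr,"id"] \ar[dr,"i_*",swap] & & \CL(L_KX^w)\\
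& \CL(L_KY). \ar[ur,"\theta_*",swap] &
\end{tikzcd}\]
It also gives a retract for \emph{every} pair $X\subseteq Y$, with $\CL(L_KX^w)$ replaced by a pruned subposet that depends only on $X^w$, $K$ and $r$. The threshold cannot be lowered, either for the full set of densities (Proposition~\ref{prop:sharp}) or for any single positive density (Corollary~\ref{cor:sharp}). At the threshold there may be no order embedding at all.

The main result follows from a theorem about clusterings with any number of parameters (Theorem~\ref{thm:general}), whose gap condition is necessary as well as sufficient (Theorem~\ref{thm:converse}). In the last section we return to $L_0X$ and $L_kY$. Theorem~\ref{thm:noise} replaces $h(Y,X)$ by a quantity that ignores sparse outliers. Theorem~\ref{thm:exact} characterizes, for each $k\geq1$, the spaces $X$ for which given bounds on $h(Y,X)$ and $N_k(X,Y)$ guarantee a retract.

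Several ingredients come from earlier work. The maps $i_*$ and $\theta_*$ follow the construction of \cite{Branches, J, A}. Closing a set of grades under joins is a standard device in multigraded algebra \cite{GPW}. Vipond \cite{V} uses gap conditions on grades to study multi-parameter persistence modules (see also \cite{HTT}), and the proof of Theorem~\ref{thm:converse} uses his merge functions. Pruning is a familiar way to stabilize cluster trees \cite{CDKL, RS} and persistence modules \cite{Bj}. Degree-Rips complexes of weighted spaces, and interleavings between them, appear in \cite{BL, RS}.

\section{Completed Layer Points}

\subsection{Layers}
We recall the definitions of \cite{A}. Let $P$ be a product of $n$ posets, each equal to $\RR$ or $\RR^{op}$. Nonempty finite subsets of $P$ have joins, computed coordinatewise. A \emph{hierarchical clustering} $H$ of a finite set $Z$ assigns to each $s\in P$ a set $H(s)$ of disjoint nonempty subsets of $Z$, called clusters. For $s\leq t$ we require $H(s)\leq H(t)$, meaning that each cluster of $H(s)$ lies in a cluster of $H(t)$.

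The poset $\Gamma(H)$ consists of the pairs $(s,S)$ with $S\in H(s)$, where $(s,S)\leq(t,T)$ if $s\leq t$ and $S\subseteq T$. We call $s$ the parameter of $(s,S)$ and $S$ its cluster. Disjointness of clusters gives two facts that we use throughout:
\begin{align}
&\text{if $S\in H(s)$, $T\in H(t)$, $s\leq t$ and $S\cap T\neq\emptyset$, then $S\subseteq T$;}\label{eq:nest}\\
&\text{if $u\leq t\leq s$ and $S\in H(u)\cap H(s)$, then $S\in H(t)$.}\label{eq:convex}
\end{align}

\begin{defn}
A point of $\Gamma(H)$ is a (global) \emph{layer point} if no strictly smaller point has the same cluster. The layer points form the subposet $\Lambda(H)$. We say $H$ has \emph{finite type} if $\Lambda(H)$ is finite and every point of $\Gamma(H)$ lies above a layer point with the same cluster.
\end{defn}

We consider only clusterings of finite type. A poset $Q$ is a \emph{retract} of a poset $Q'$ if there are order preserving maps $Q\to Q'\to Q$ whose composite is the identity. The first map is then an \emph{order embedding}: it both preserves and reflects the order.

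\begin{note}\label{note:one}
Suppose $n=1$, $(u,A)\in\Lambda(H)$, $(t,T)\in\Gamma(H)$ and $A\subseteq T$. Then $u\leq t$. Otherwise (\ref{eq:nest}) gives $T=A$, and $(u,A)$ is not a layer point. So $\Lambda(H)$ is isomorphic to the set of all clusters of $H$, ordered by inclusion. By (\ref{eq:nest}), incomparable clusters are disjoint.
\end{note}

\subsection{Completion}
With two parameters, there is no general retract theorem for $\Lambda$, however close the clusterings are.

\begin{exmp}\label{ex:fail}
Fix $\eta>0$, and define clusterings $H$ and $E$ of $\{a,b\}$ over $\RR^2$ as follows. Both have the single cluster $\{a,b\}$ on $[0,\infty)\times[1,\infty)$. They have the single cluster $\{a\}$ on $[0,\infty)\times[0,1)$ and on $[\eta,\infty)\times[0,1)$, respectively, and are empty elsewhere. Then $E(s)\leq H(s)\leq E(s+(\eta,0))$. However, $\Lambda(H)$ is a chain with two elements and $\Lambda(E)$ is an antichain.
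\end{exmp}

The missing relation is restored by adjoining a least upper bound.

\begin{lem}\label{lem:join}
Let $B$ be a finite set of points below $(s,S)\in\Gamma(H)$, at least one of which has cluster $S$. Then $B$ has a least upper bound in $\Gamma(H)$, namely $(t,S)$, where $t$ is the join of the parameters of the points of $B$.
\end{lem}
\begin{proof}
If $(u,S)\in B$, then $u\leq t\leq s$, so $S\in H(t)$ by (\ref{eq:convex}). Thus $(t,S)$ is an upper bound. Any upper bound has parameter at least $t$ and cluster containing $S$.
\end{proof}

\begin{defn}
For $p\in\Gamma(H)$, let $m(p)$ be the least upper bound of the layer points below $p$. The \emph{completed layer poset} $\CL(H)$ is the image of $m$.
\end{defn}

\begin{prop}\label{prop:m}
The poset $\CL(H)$ is finite and contains $\Lambda(H)$. Furthermore:
\begin{enumerate}[label=\roman*.)]
\item The map $m$ preserves order and clusters, and $m(p)$ is the greatest point of $\CL(H)$ below $p$.
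\item Every order preserving map $m':\Gamma(H)\to\Gamma(H)$ that fixes each layer point and satisfies $m'\leq id$ fixes each point of $\CL(H)$.
\item If $n=1$, then $\CL(H)=\Lambda(H)$.
\end{enumerate}
\end{prop}
\begin{proof}
The point $m(p)$ is determined by a subset of $\Lambda(H)$, and it equals $p$ if $p\in\Lambda(H)$. The map $m$ preserves order by definition, and preserves clusters by Lemma~\ref{lem:join}. We have $m(p)\leq p$, and the same layer points lie below both, so $m^2=m$. Hence, if $q\in\CL(H)$ and $q\leq p$, then $q=m(q)\leq m(p)$. This proves i.). For ii.), the point $m'(p)$ is an upper bound for the layer points below $p$, so $m(p)\leq m'(p)\leq p$. For iii.), Note~\ref{note:one} shows that the layer point with cluster $S$ is the greatest layer point below $(s,S)$.
\end{proof}

So $\CL(H)$ is the smallest enlargement of $\Lambda(H)$ that has a greatest element below each point of $\Gamma(H)$. In one parameter, $m$ is the map of \cite[Lemma~5]{J}.

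\subsection{Pruning}
As in \cite{BDS}, we allow shifts that are more general than addition of a vector. A \emph{shift} is an order preserving map $\rho:P\to P$ with $\rho(s)\geq s$ for all $s$. It acts on $\Gamma(H)$ by $\rho(s,S)=(\rho(s),S')$, where $S'$ is the cluster of $H(\rho(s))$ containing $S$. The action preserves order by (\ref{eq:nest}).

\begin{defn}
Fix a shift $\rho$. A point $p\in\CL(H)$ is \emph{stable} if $m\rho(p)=p$. A stable point is \emph{initial} if no strictly smaller stable point has the same cluster.
\end{defn}

\begin{lem}\label{lem:prune}
For each $p\in\CL(H)$ there is a least stable point $\kappa(p)$ above $p$. For each stable point $p$, the initial points below $p$ have a least stable upper bound $\mu(p)$. The maps $\kappa$ and $\mu$ are order preserving and idempotent, and $\mu(p)\leq p$.
\end{lem}
\begin{proof}
The self-map $\sigma=m\rho$ of $\CL(H)$ preserves order and satisfies $\sigma\geq id$. By finiteness, the sequence $p\leq\sigma(p)\leq\sigma^2(p)\leq\cdots$ ends at a stable point, $\kappa(p)$. If $q\geq p$ is stable, then $q=\sigma^j(q)\geq\sigma^j(p)$ for all $j$. So $\kappa(p)$ is the least stable point above $p$, and consequently $\kappa$ is order preserving and idempotent.

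Now let $p$ be stable, and let $B(p)$ be the set of initial points below $p$. By finiteness, one of them has the same cluster as $p$. So $B(p)$ has a least upper bound $b$ in $\Gamma(H)$, by Lemma~\ref{lem:join}. Since $m(b)$ is also an upper bound, $b$ lies in $\CL(H)$. Then $\mu(p)=\kappa(b)$ is the least stable upper bound of $B(p)$. In particular $\mu(p)\leq p$, so $B(\mu(p))=B(p)$ and $\mu$ is idempotent. It preserves order because $B(p)$ grows with $p$.
\end{proof}

\begin{defn}
The \emph{pruned layer poset} $\Lambda_\rho(H)$ is the image of $\mu$. We say $H$ is \emph{$\rho$-separated} if there is no pair $(s,S)<(t,T)$ in $\CL(H)$ with $t\leq\rho(s)$.
\end{defn}

The pruned poset contains all initial points, so it retains the cluster of every stable point. Each of $m$, $\kappa$ and $\mu$ is a retraction comparable to the identity of its domain. Hence $\Lambda_\rho(H)$ is a strong deformation retract of $\Gamma(H)$.

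\begin{lem}\label{lem:cases}
\begin{enumerate}[label=\roman*.)]
\item $\Lambda_\rho(H)=\CL(H)$ if and only if $H$ is $\rho$-separated.
\item If $n=1$, then $\Lambda_\rho(H)=\{(s,S)\in\Lambda(H)\mid S\in H(\rho(s))\}$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $p=(s,S)\in\CL(H)$. By (\ref{eq:nest}), a point $(t,T)\geq p$ lies below $\rho(p)$ exactly when $t\leq\rho(s)$. Since $m\rho(p)$ is the greatest point of $\CL(H)$ below $\rho(p)$, it follows that $H$ is $\rho$-separated if and only if all points of $\CL(H)$ are stable. In that case the initial points are the layer points, so $\mu(p)=m(p)=p$. This proves i.).

If $n=1$, each cluster belongs to exactly one point of $\CL(H)$. So $p$ is stable exactly when $\rho(p)$ has cluster $S$, and every stable point is initial.
\end{proof}

\subsection{Retracts from Approximations}
Let $X\subseteq Y$ be finite sets, with hierarchical clusterings $H$ and $E$ over the same poset $P$.

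\begin{defn}\label{defn:approx}
Let $\alpha$ and $\beta$ be shifts. We say $(X,H)$ is a \emph{weak $(\alpha,\beta)$-approximation} of $(Y,E)$ if there is a map $\theta:Y\to X$, equal to the identity on $X$, such that for all $s\in P$:
\begin{enumerate}[label=\roman*.)]
\item each cluster of $H(s)$ lies in a cluster of $E(\alpha(s))$;
\item for each $T\in E(s)$, the set $\theta(T)$ lies in a cluster of $H(\beta(s))$.
\end{enumerate}
\end{defn}

These are the conditions for one of the two triangles of an interleaving. They define maps $i_\alpha:\Gamma(H)\to\Gamma(E)$ and $\theta_\beta:\Gamma(E)\to\Gamma(H)$, which preserve order by (\ref{eq:nest}). Since $\theta$ fixes $X$, the composite $\theta_\beta i_\alpha$ is the action of the shift $\beta\alpha$. We put
\[ i_*=m\,i_\alpha:\CL(H)\to\CL(E),\qquad \theta_*=m\,\theta_\beta:\CL(E)\to\CL(H). \]

\begin{theorem}\label{thm:general}
Let $(X,H)$ be a weak $(\alpha,\beta)$-approximation of $(Y,E)$, and let $\rho=\beta\alpha$. Then the composite
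\[ \Lambda_\rho(H)\xrightarrow{\ i_*\ }\CL(E)\xrightarrow{\ \mu\kappa\theta_*\ }\Lambda_\rho(H) \]
is the identity. If $(s,S)\in\Lambda_\rho(H)$ and $i_*(s,S)=(t,T)$, then $T\cap X=S$ and $t\leq\alpha(s)$.

If $H$ is $\rho$-separated, then $\theta_*i_*$ is the identity of $\CL(H)$, and in addition $s\leq\beta(t)$.
\end{theorem}
\begin{proof}
Put $\psi=\kappa\theta_*i_*$. Let $p=(s,S)$ be stable and let $i_*(p)=(t,T)$. Since $m\leq id$, we have $t\leq\alpha(s)$ and
\[ \theta_*i_*(p)\leq m\,\theta_\beta i_\alpha(p)=m\rho(p)=p. \]
As $p$ is stable, this gives $\psi(p)\leq p$, so the cluster of $\psi(p)$ is contained in $S$. On the other hand, that cluster contains
\[ \theta(T)\supseteq T\cap X\supseteq S. \]
Hence $T\cap X=S$, and $\psi(p)$ is a stable point below $p$ with the same cluster. In particular, $\psi$ fixes every initial point.

If $q\leq p$ is initial, then $q=\psi(q)\leq\psi(p)$. Thus $\psi(p)$ is a stable upper bound for the initial points below $p$, and
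\[ \mu(p)\leq\psi(p)\leq p. \]
For $p\in\Lambda_\rho(H)$ the outer terms agree, so $\mu\psi(p)=p$.

If $H$ is $\rho$-separated, then $\kappa$ and $\mu$ are the identity of $\CL(H)$, by Lemma~\ref{lem:cases}. So $\theta_*i_*=id$, and $p=\theta_*(t,T)\leq\theta_\beta(t,T)$ gives $s\leq\beta(t)$.
\end{proof}

For the additive shifts used in \cite{A}, separation is also necessary, whichever maps one tries to use. After changing the signs of some coordinates, we may take $P=\RR^n$.

\begin{theorem}\label{thm:converse}
Let $H$ be a hierarchical clustering of $X$ over $\RR^n$, let $\epsilon,\delta\in\RR^n_{\geq0}$, and let $\rho(s)=s+\epsilon+\delta$. Then $H$ is $\rho$-separated if and only if $\CL(H)$ is a retract of $\CL(E)$ for every hierarchical clustering $E$ of $X$ such that
\begin{equation}\label{eq:inter}
H(s)\leq E(s+\epsilon)\quad\text{and}\quad E(s)\leq H(s+\delta)\quad\text{for all }s.
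\end{equation}
If $H$ is not $\rho$-separated, then some such $E$ has $|\CL(E)|<|\CL(H)|$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:general}, it suffices to prove the last statement. Take $p=(a,S)<q=(b,T)$ in $\CL(H)$ with $b\leq a+\epsilon+\delta$. Define $f,g:\RR^n\to\RR^n$ coordinatewise. In the $j^{th}$ coordinate, $f$ sends $[a_j,b_j]$ to $a_j$, $g$ sends it to $b_j$, and both fix all other numbers. These maps preserve order, and checking each coordinate shows
\[ f(u)\leq t\iff u\leq g(t). \]
Let $E_0(t)=H(g(t))$. Since $t\leq g(t)\leq t+\epsilon+\delta$, the translate $E(t)=E_0(t-\epsilon)$ satisfies (\ref{eq:inter}). It remains to show that $E_0$ has finite type and $|\CL(E_0)|<|\CL(H)|$.

Let $B$ be the finite set of points of $\Gamma(E_0)$ of the form $(f(u),C)$ with $(u,C)\in\Lambda(H)$. Given $(t,C)\in\Gamma(E_0)$, choose $(u,C)\in\Lambda(H)$ with $u\leq g(t)$. Then $f(u)\leq t$ and $u\leq gf(u)\leq g(t)$, so $C\in E_0(f(u))$ by (\ref{eq:convex}). Thus each point of $\Gamma(E_0)$ lies above a point of $B$ with the same cluster, and a minimal such point of $B$ is a layer point. It follows that $E_0$ has finite type and $\Lambda(E_0)\subseteq B$.

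Define $F:\CL(H)\to\Gamma(E_0)$ by $F(s,A)=(f(s),A')$, where $A'$ is the cluster of $H(gf(s))$ containing $A$. We claim that the image of $F$ contains $\CL(E_0)$. Let $(t,C)\in\CL(E_0)$, and put $(s,C)=m(g(t),C)\in\CL(H)$. Then $f(s)\leq t$. Each layer point of $E_0$ below $(t,C)$ has the form $(f(u),A)$ with $(u,A)\in\Lambda(H)$. Here $u\leq g(t)$ and $A\subseteq C$, so $u\leq s$ and $f(u)\leq f(s)$. Since $t$ is the join of these parameters $f(u)$, we get $t\leq f(s)$. Therefore $F(s,C)=(t,C)$, which proves the claim.

Finally, $F(p)=(a,T)=F(q)$, so the image of $F$ has fewer points than $\CL(H)$.
\end{proof}

\section{Layer Stability for Weighted Lesnick Clusterings}

\subsection{Approximating by a Weighted Sample}
Let $Z^w$ denote a finite metric space $Z$ with a weight function $w:Z\to\{1,2,\ldots\}$. We omit $w$ when all weights are $1$. For $s\geq0$, the \emph{degree} of $z\in Z$ at scale $s$ is
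\[ \deg_s(z)=-1+\sum_{z'\,:\,d(z,z')\leq s}w(z'). \]
The simplices of the Vietoris-Rips complex $V_s(Z)$ are the nonempty subsets of diameter at most $s$. The \emph{Lesnick complex} $L_{s,k}(Z^w)$ is its full subcomplex on the points with $\deg_s(z)\geq k$. Both complexes are empty for $s<0$. We identify path components with their vertex sets, and write $L_kZ^w$ for the clustering $s\mapsto\pi_0L_{s,k}(Z^w)$.

\begin{defn}
Let $K$ be a finite nonempty set of nonnegative integers. The hierarchical clustering $L_KZ^w$ over $\RR\times\RR^{op}$ is given by
\[ L_KZ^w(s,t)=\pi_0L_{s,k}(Z^w),\qquad k=\min\{j\in K\mid j\geq t\}, \]
for $t\leq\max K$, and is empty for $t>\max K$.
\end{defn}

The clusters at $(s,t)$ do not change if we round $s$ down to a distance occurring in $Z$ and round $t$ up to an element of $K$. Hence $L_KZ^w$ has finite type, and the parameters of its layer points lie in the grid $d(Z\times Z)\times K$. The grid is closed under joins, so it contains the parameters of all points of $\CL(L_KZ^w)$. For $K=\{k\}$, forgetting the second coordinate identifies $\CL(L_KZ^w)$ with $\Lambda(L_kZ^w)$.

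\begin{note}
If $Z=\{a,b\}$, $d(a,b)=1$ and $K=\{0,1\}$, the layer points of $L_KZ$ are $((0,0),\{a\})$, $((0,0),\{b\})$ and $((1,1),Z)$. They form an antichain with the upper bound $((1,0),Z)$, so no order preserving retraction $\Gamma\to\Lambda$ exists. The maps to layer points used in the multi-parameter case of \cite[Theorem~15]{A} therefore need not preserve order. Proposition~\ref{prop:m} supplies a replacement. The one-parameter results of \cite{A} are not affected.
\end{note}

From now on $X\subseteq Y$ are nonempty finite metric spaces, and all densities are less than $|Y|$. We have $h(Y,X)=\max_{y\in Y}d(y,X)$, and $N_k(X,Y)$ is the least $s$ for which every point of $X$ is a vertex of $L_{s,k}(Y)$. Fix a map $\theta:Y\to X$ that sends each point to a nearest point of $X$, and give $X$ the weights
\[ w(x)=|\theta^{-1}(x)|. \]
A number $a\geq0$, used as a shift, will mean addition of $a$ to the scale.

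\begin{lem}\label{lem:approx}
Let $h=h(Y,X)$ and $\epsilon=\min\{h,N_{\max K}(X,Y)\}$. Then $(X,L_KX^w)$ is a weak $(\epsilon,2h)$-approximation of $(Y,L_KY)$.
\end{lem}
\begin{proof}
Let $k\in K$ and $s\geq0$, and let $x$ be a vertex of $L_{s,k}(X^w)$. At least $k+1$ points $y\in Y$ satisfy $d(x,\theta(y))\leq s$, and all of them lie within $s+h$ of $x$. There are also $k+1$ points of $Y$ within $N_{\max K}(X,Y)$ of $x$. So $x$ is a vertex of $L_{s+\epsilon,k}(Y)$. Thus $L_{s,k}(X^w)\subseteq L_{s+\epsilon,k}(Y)$, which gives the first condition of Definition~\ref{defn:approx}.

If $d(y,y')\leq s$, then $d(\theta(y),\theta(y'))\leq s+2h$. Hence the degree of $\theta(y)$ in $X^w$ at scale $s+2h$ is at least the degree of $y$ in $Y$ at scale $s$. So $\theta$ defines a simplicial map $L_{s,k}(Y)\to L_{s+2h,k}(X^w)$, which gives the second condition.
\end{proof}

\subsection{Retracts at All Densities}
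Let $0=s_0<s_1<\cdots$ be the distances occurring in $X$, called its phase change numbers in \cite{Layers}.

\begin{theorem}\label{thm:main}
Let $X\subseteq Y$ be nonempty finite metric spaces, and let $K$ be a nonempty subset of $\{0,\ldots,|Y|-1\}$. Put
\[ h=h(Y,X),\qquad \epsilon=\min\{h,N_{\max K}(X,Y)\},\qquad r=2h+\epsilon. \]
\begin{enumerate}[label=\roman*.)]
\item The pruned poset $\Lambda_r(L_KX^w)$ is a retract of $\CL(L_KY)$.
\item If $L_KX^w$ is $r$-separated, then $\CL(L_KX^w)$ is a retract of $\CL(L_KY)$. The embedding takes $((s,k),S)$ to a point $((t,k),T)$ of the same density, with
\[ T\cap X=S\quad\text{and}\quad s-2h\leq t\leq s+\epsilon. \]
\item If $r<s_{i+1}-s_i$ for all $i$, then $L_KX^w$ is $r$-separated. In particular, if $3h<s_{i+1}-s_i$ for all $i$, then the conclusion of ii.) holds for every $K$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:general} to the approximation of Lemma~\ref{lem:approx}. This gives i.) and the retract in ii.). In ii.), write $i_*((s,k),S)=((t,k'),T)$. Then $T\cap X=S$, and in $\RR\times\RR^{op}$ we have
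\[ (t,k')\leq(s+\epsilon,k),\qquad (s,k)\leq(t+2h,k'). \]
These relations give $k'=k$ and the bounds on $t$.

For iii.), suppose $((s,k),S)<((s',k'),S')$ in $\CL(L_KX^w)$ and $(s',k')\leq(s+r,k)$. Then $k'=k$. Distinct comparable points have distinct parameters, so $s<s'\leq s+r$. This is impossible, since $s$ and $s'$ are phase change numbers of $X$.
\end{proof}

The poset $\CL(L_KY)$ can be much larger than $\CL(L_KX^w)$, so one might hope to lower the constant by choosing another embedding. This cannot be done.

\begin{prop}\label{prop:sharp}
There are finite metric spaces $X\subseteq Y$ with $s_{i+1}-s_i=3h(Y,X)$ for all $i$ such that, for $K=\{0,\ldots,|Y|-1\}$, there is no order embedding $\CL(L_KX^w)\to\CL(L_KY)$.
\end{prop}
\begin{proof}
Let $X$ be the disjoint union of four copies of $\mathbb{Z}/22$. Call two points adjacent if they lie in the same copy and differ by one of $\pm1,\ldots,\pm7$. To form $Y$, give two satellites to each of the points $1,\ldots,7$ of each copy, and one satellite to every other point of $X$. A cell consists of a point of $X$ and its satellites. Distinct points in one cell have distance $1$. For distinct $x,x'\in X$ with satellites $y,y'$, respectively, the distances are
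\[\begin{array}{c|ccc}
 & d(x,x') & d(x,y') & d(y,y')\\ \hline
x,x'\text{ adjacent} & 3&4&4\\
x,x'\text{ not adjacent} & 6&5&4
\end{array}\]
Distances between cells lie in $[3,6]$, and the distances from two points of a cell to any third point differ by at most $1$. So $d$ is a metric. We have $h(Y,X)=1$, the fibres of $\theta$ are the cells, and the phase change numbers of $X$ are $0,3,6$.

We first find long chains in $\CL(L_KX^w)$. Fix one copy of $\mathbb{Z}/22$. For $0\leq j\leq7$, the ball of radius $3$ about $-j$ in $X$ has $15$ points. Of these, $7-j$ have weight $3$ and the rest have weight $2$, so $\deg_3(-j)=36-j$. The points $0,-1,\ldots,-7$ are pairwise adjacent. Hence the cluster of $0$ at the parameter $(3,36-j)$ contains exactly $0,\ldots,-j$ among them. Applying $m$ gives a chain of eight points in $\CL(L_KX^w)$. The four copies give four such chains. Their greatest elements have disjoint clusters, so they are pairwise incomparable.

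Now consider $\CL(L_KY)$, whose scales lie in $\{0,1,3,4,5,6\}$. If $((s,k),T)$ is a layer point, then $k=\min_{y\in T}\deg_s(y)$, since $T$ is still a cluster at that density. At scales at most $3$, all degrees in $Y$ lie in $\{0,1,2,15,16\}$. So the points of $\CL(L_KY)$ of scale at most $3$ have parameters in a $3\times5$ grid, and a chain of such points has at most seven elements. An order embedding would therefore send the four greatest elements above to pairwise incomparable points with scales in $\{4,5,6\}$. Two of these would have the same scale.

However, for $s\geq4$ every nonempty complex $L_{s,k}(Y)$ is connected. Indeed, any two satellites are within distance $s$. Also, the ball of radius $s$ about $x\in X$ is contained in the ball of radius $s$ about each of its satellites. So if $x$ is a vertex, its satellites are vertices too, and they are joined to $x$. The points of $\Gamma(L_KY)$ of scale $s$ thus form a chain, which is a contradiction.
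\end{proof}

\section{The Special Case of a Single Density}

For fixed $k$, each cluster of $L_kZ^w$ is present on an interval $[b,e)$ of scales, with $e=\infty$ for the cluster $Z$. We call this interval its \emph{layer}. Taking $K=\{k\}$ in Theorem~\ref{thm:main} and using Lemma~\ref{lem:cases} gives the following.

\begin{cor}\label{cor:slice}
For every $k<|Y|$, the layer points of $L_kX^w$ whose layers have length greater than $2h(Y,X)+\min\{h(Y,X),N_k(X,Y)\}$ form a retract of $\Lambda(L_kY)$.
\end{cor}

\subsection{Unweighted Samples}
Assume from here on that $|X|\geq2$. At low densities, the weights play no role.

\begin{lem}\label{lem:cells}
If $N_k(X,Y)+h(Y,X)<s_1$, then $N_k(X,Y)\leq h(Y,X)$ and $w(x)\geq k+1$ for all $x\in X$. Consequently, $k<|Y|/|X|$ and $L_kX^w=L_0X$.
\end{lem}
\begin{proof}
Fix $x\in X$. At least $k+1$ points $y\in Y$ satisfy $d(x,y)\leq N_k(X,Y)$. For each of them, $d(x,\theta(y))\leq N_k(X,Y)+h(Y,X)<s_1$. So $\theta(y)=x$, and hence $d(x,y)\leq h(Y,X)$. This proves the first two claims. The others follow because the weights sum to $|Y|$ and all degrees in $X^w$ are at least $k$.
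\end{proof}

\begin{note}
Corollary~\ref{cor:slice} contains \cite[Theorem~25]{A}. That theorem concerns the truncation $L_0X[c]$, which is empty below scale $c$ and otherwise equal to $L_0X$. It assumes $c,\epsilon,\delta\geq0$, $\delta\geq2h(Y,X)$, $N_k(X,Y)-\epsilon\leq c\leq\delta$, and $c+\epsilon+\delta<s_{i+1}-s_i$ for $i<M$, where $V_{s_M}(X)$ is connected. These assumptions imply (\ref{eq:old}) for $i<M$. So $L_kX^w=L_0X$ by Lemma~\ref{lem:cells}, and every layer is long enough for Corollary~\ref{cor:slice}. Since $c<s_1$, truncation removes no cluster. Thus $\Lambda(L_0X[c])\cong\Lambda(L_0X)$ is a retract of $\Lambda(L_kY)$.
\end{note}

A single outlier can make $h(Y,X)$ arbitrarily large. Shifts that are not additive let us avoid this quantity. Let $h_k(t)$ be the greatest distance from a vertex of $L_{t,k}(Y)$ to $X$, or $0$ if there are no vertices. This is a nondecreasing function bounded by $h(Y,X)$.

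\begin{theorem}\label{thm:noise}
For every $k<|Y|$, the layer points of $L_0X$ whose layers $[b,e)$ satisfy
\[ t+2h_k(t)<e,\quad\text{where } t=\max\{b,N_k(X,Y)\}, \]
form a retract of $\Lambda(L_kY)$.
\end{theorem}
\begin{proof}
Consider the shifts $\alpha(s)=\max\{s,N_k(X,Y)\}$ and $\beta(s)=s+2h_k(s)$. We have $V_s(X)\subseteq L_{\alpha(s),k}(Y)$. The map $\theta$ moves each vertex of $L_{s,k}(Y)$ by at most $h_k(s)$, so it defines a simplicial map $L_{s,k}(Y)\to V_{\beta(s)}(X)$. Hence $(X,L_0X)$ is a weak $(\alpha,\beta)$-approximation of $(Y,L_kY)$. The result follows from Theorem~\ref{thm:general} and Lemma~\ref{lem:cases}.
\end{proof}

For example, suppose all but at most $k$ points of $Y$ lie within $h'$ of $X$. Each vertex of $L_{t,k}(Y)$ is within $t$ of a point that is not exceptional, so $h_k(t)\leq t+h'$. Every layer with $e>3\max\{b,N_k(X,Y)\}+2h'$ is then retained, wherever the exceptional points lie. A factor of $3$ also appears in the robustness results of \cite{BL}.

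\subsection{An Exact Criterion}
Fix $X$, an integer $k\geq1$, and real numbers $h,N>0$. Call a finite metric space $Y$ \emph{admissible} if it contains $X$ as a metric subspace, $|Y|>k$, $h(Y,X)\leq h$ and $N_k(X,Y)\leq N$.

\begin{theorem}\label{thm:exact}
The following are equivalent.
\begin{enumerate}[label=\roman*.)]
\item $\Lambda(L_0X)$ is a retract of $\Lambda(L_kY)$ for every admissible $Y$.
\item $\Lambda(L_0X)$ has an order embedding into $\Lambda(L_kY)$ for every admissible $Y$.
\item Every layer of $L_0X$ has length greater than $2h$, and
\[ s_1>\tau:=\begin{cases} N+2h & N\leq h\\ 3h & h\leq N\leq2h\\ N+h & N\geq2h.\end{cases} \]
\end{enumerate}
\end{theorem}

The sufficiency of iii.) can also be deduced from Lemma~\ref{lem:cells} and the remark following \cite[Theorem~25]{A}. The new part is that iii.) is necessary for each individual $X$. We begin with a way of building admissible spaces.

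Let $Z\supseteq X$ be a finite metric space in which each point is declared either light or heavy. For $s\geq0$, let $G_s$ be the full subcomplex of $V_s(Z)$ on the heavy points together with those light points that are within $s$ of another point of $Z$. Let $\mathcal{C}(Z)$ be the set of components of all the $G_s$, ordered by inclusion.

\begin{lem}\label{lem:blowup}
Suppose $h(Z,X)\leq h$ and each light point of $X$ is within $N$ of another point of $Z$. Then there is an admissible $Y$ with $\Lambda(L_kY)\cong\mathcal{C}(Z)$.
\end{lem}
\begin{proof}
Choose $\eta>0$ smaller than $h$, $N$ and all positive distances in $Z$. Form $Y$ from $k+1$ copies of each heavy point and $k$ copies of each light point. Distinct copies of one point have distance $\eta$, and copies of distinct points have the same distance as in $Z$. This is a metric. Identifying each point of $X$ with one of its copies makes $Y$ admissible.

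For $s<\eta$, the complex $L_{s,k}(Y)$ is empty. For $s\geq\eta$, its components are the preimages of the components of $G_s$. Since $G_s=G_\eta$ for $0\leq s\leq\eta$, the claim follows from Note~\ref{note:one}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Put $\nu=\min\{h,N\}$, so that $\tau=\max\{2h+\nu,\,N+h\}$.

Assume iii.), and let $Y$ be admissible. Since $s_1>N+h$, Lemma~\ref{lem:cells} gives $N_k(X,Y)\leq\nu$. Each layer $[b,e)$ of $L_0X$ satisfies $e>b+2h$ and $e\geq s_1>\nu+2h$. So Theorem~\ref{thm:noise} retains every layer point, and i.) holds. Clearly i.) implies ii.).

Now suppose iii.) fails. In each of three cases we construct $Z$ as in Lemma~\ref{lem:blowup} such that $\Lambda(L_0X)$ has no order embedding into $\mathcal{C}(Z)$. We start from the complete graph on $X$, with edge lengths given by $d$. We add vertices and edges, and give $Z$ the shortest path metric. Points are heavy unless stated otherwise.

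\smallskip
\emph{Case 1: $s_1\leq2h+\nu$.} Choose $x,x'\in X$ at distance $s_1$. Let $\ell=\min\{\nu,s_1\}$, and choose an integer $q$ with $q\ell\geq h$. Add a path
\[ x=z_0,z_1,\ldots,z_{2q},z_{2q+1}=x' \]
with edges of length $\ell$. Also add edges of length $h$ from $x$ to each of $z_1,\ldots,z_q$ and from $x'$ to each of $z_{q+1},\ldots,z_{2q}$. A path from $x$ to $x'$ along new edges must cross $z_qz_{q+1}$, and has length at least $h+\ell+h\geq s_1$. So the metric on $X$ is unchanged, and $h(Z,X)\leq h$.

Declare $z_0,\ldots,z_{2q}$ light, noting that $d(x,z_1)=\ell\leq N$. No edge is shorter than $\ell$. Hence the light points are absent from $G_s$ for $s<\ell$, and lie in the component of $x'$ for $s\geq\ell$. Every member of $\mathcal{C}(Z)$ therefore meets $X\setminus\{x\}$. Incomparable members are disjoint, so $\mathcal{C}(Z)$ has no antichain of size $|X|$. But the singletons form such an antichain in $\Lambda(L_0X)$.

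\smallskip
\emph{Case 2: $2h+\nu<s_1\leq N+h$.} Choose $x,x'$ as before. Add a point $z$, joined to $x'$ by an edge of length $h$ and to $x$ by an edge of length $s_1-h$. The metric on $X$ is unchanged. Declare $x$ and $z$ light, noting that $h<s_1-h\leq N$. Then $z$ first appears at scale $h$, joined to $x'$, and $x$ first appears at scale $s_1-h$, joined to $z$. Again every member of $\mathcal{C}(Z)$ meets $X\setminus\{x\}$, and we conclude as in Case 1.

\smallskip
\emph{Case 3: $s_1>\tau$, and some cluster $S$ has a layer $[b,e)$ with $e-b\leq2h$.} Since $e\geq s_1>2h$, we have $b>0$, and so $b\geq s_1>2h$. Choose $x\in S$ and $x'\in X\setminus S$ at distance $e$, and put $a=(e-b)/2\leq h$. Add a path $x,z,z',x'$ with edge lengths $a,b,a$, and declare $z$ and $z'$ light. The metric on $X$ is unchanged, and $h(Z,X)\leq h$.

Let $G'_s$ be $V_s(X)$, with the edge $xx'$ added when $s\geq b$. For $s<a$, both $G_s$ and $G'_s$ are the discrete complex on $X$. For $s\geq a$ we have $G_s=V_s(Z)$. As $Z$ has the shortest path metric, these components are the ones determined by the edges of length at most $s$ in the defining graph. Thus, for all $s$, each component of $G_s$ meets $X$ in a component of $G'_s$. Let $\mathcal{T}$ be the set of clusters of $L_0X$, and let $\mathcal{T}'$ be the set of components of all the $G'_s$.

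Suppose $\iota:\mathcal{T}\to\mathcal{C}(Z)$ is an order embedding. The sets $\iota(\{u\})$, for $u\in X$, are pairwise disjoint and all meet $X$. So $\iota(\{u\})\cap X=\{\pi(u)\}$ for a permutation $\pi$ of $X$. For $A\in\mathcal{T}$, the set $\iota(A)$ contains $\iota(\{u\})$ if $u\in A$, and is disjoint from it otherwise. Hence $\pi(A)=\iota(A)\cap X\in\mathcal{T}'$, and therefore
\begin{equation}\label{eq:count}
\sum_{A\in\mathcal{T}}\frac1{|A|}\leq\sum_{C\in\mathcal{T}'}\frac1{|C|}.
\end{equation}

For $A\in\mathcal{T}$ with layer beginning at $t$, let $\gamma(A)$ be the component of $G'_t$ containing $A$. We claim that $\gamma:\mathcal{T}\to\mathcal{T}'$ is surjective. Let $C\in\mathcal{T}'$ first appear at scale $t$. It is a union of one or two components of $V_t(X)$, and it suffices to show that one of these has a layer beginning at $t$. Suppose not. Then they are components of $V_{t'}(X)$ for all $t'<t$ close enough to $t$. If there are two of them, they contain $x$ and $x'$, and $t\geq b$. In fact $t>b$, because the layer of $S$ begins at $b$, so we may take $t'\geq b$. In either case $C$ is connected in $G'_{t'}$, and so is a component of it. This contradicts the choice of $t$ and proves the claim.

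We have $\gamma(A)\supseteq A$ for all $A$, and $x'\in\gamma(S)\setminus S$. Therefore
\[ \sum_{C\in\mathcal{T}'}\frac1{|C|}\leq\sum_{A\in\mathcal{T}}\frac1{|\gamma(A)|}<\sum_{A\in\mathcal{T}}\frac1{|A|}, \]
which contradicts (\ref{eq:count}).
\end{proof}

It follows that the threshold in Theorem~\ref{thm:main} is optimal at each positive density, for all positive bounds on $h(Y,X)$ and $N_k(X,Y)$.

\begin{cor}\label{cor:sharp}
Let $k\geq1$ and $h,N>0$, and let $X$ consist of two points at distance $2h+\min\{h,N\}$. Then there is an admissible $Y$ such that $\Lambda(L_kX^w)$ has no order embedding into $\Lambda(L_kY)$.
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:exact} with $\nu=\min\{h,N\}$ in place of $N$. Since $s_1=\tau$, there is a space $Y$ with $h(Y,X)\leq h$ and $N_k(X,Y)\leq\nu$ such that $\Lambda(L_0X)$ does not embed in $\Lambda(L_kY)$. As $\nu+h<s_1$, Lemma~\ref{lem:cells} gives $L_kX^w=L_0X$.
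\end{proof}

These optimality statements concern arbitrary finite metric spaces. We have not determined the exact criterion for $k=0$, or for data confined to a fixed Euclidean space.

\end{document}
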